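# An area criterion for the tractability of backward error stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The backward error of a feasible iterate for an optimization problem with lower bounds has two components, one on the gradient and one on the bounds. We ask how closely the associated stopping rule can be followed in polynomial time when the two norms are polyhedral and part of the input. A test must stop when given tolerances can be met, and may stop only when one of finitely many relaxed pairs of tolerances can be met. Assuming P ≠ NP, such a test exists for all dual pairs of norms exactly when the relaxed pairs span a staircase of normalized area at least two. For monotone dual pairs the critical area is one. Without duality, the area is replaced by that of the largest rectangle if the norms are monotone, and no test exists for arbitrary norms. In particular, the best approximation ratio for the weighted sum backward error with monotone dual norms is $1+1/\sqrt2$. The analysis also identifies the usual trust-region criticality measure as an area under a Pareto front of backward errors.

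**Keywords:** Bound constraints, stopping criterion, backward error, multicriteria optimization, dual norms, hardness of approximation.

## 1 Introduction

When the data of an optimization problem are uncertain, there is little point in improving an iterate which already solves a problem indistinguishable from the given one. Gratton, Mouffe and Toint [12] turned this principle into stopping rules for bound-constrained problems, by asking how much the gradient and the bounds must be perturbed for the iterate to become first-order critical. The two perturbations have their own norms and tolerances, and one can be traded against the other. Applying the rule thus involves a combinatorial choice of the bounds to be moved onto the iterate.

This choice is made explicitly in [12] when both perturbations are merged into a single $p$-norm, and for the weighted sum of their $1$-norms. That paper also suggests measuring the gradient in the dual of the norm used for the bounds, and introduces a multicriteria formulation, but gives no efficient algorithm for either. For monotone norms, a factor two for the weighted sum follows by rounding a convex relaxation. This is the familiar comparison between the $K$-functional of a couple of Banach lattices and its version with disjoint supports (see Cwikel and Keich [8] for a study of such decompositions). The problem is also a two-machine, nonsymmetric relative of the load balancing problem of Deng, Li and Rabani [9]. Stationarity tests have been shown to be hard by Tian and So [16], but for nonsmooth nonconvex functions, whereas the gradient is here a single known vector.

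Our aim is to determine exactly which stopping guarantees can be provided in polynomial time. We consider feasible iterates, lower bounds, and polyhedral norms given as part of the input. We obtain a complete dichotomy between polynomial solvability and NP-hardness for each of four classes of norms, according to whether they are required to be monotone and whether they are required to be dual. For dual norms, the answer depends on the requested guarantee only through an area. This lowers the factor two to $1+1/\sqrt2$ for monotone dual norms, and gives $2+\epsilon$ for nonmonotone dual norms. Neither $1+1/\sqrt2$ nor $2$ can be lowered unless P = NP. The monotone results extend to two-sided bounds when the perturbations of the lower and upper bounds are measured jointly.

Section 2 defines the problem. Section 3 relates the Pareto front to the trust-region criticality measure and derives two convex relaxations. The dichotomy is established in Section 4 and illustrated in Section 5, and Section 6 concludes. Two reductions are deferred to the appendix.

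## 2 Backward error and stopping tests

### 2.1 The attainable set

Consider the problem of minimizing a differentiable function $f$ subject to $x\ge l$, and let $\tilde x\in\mathbb R^n$ be feasible. We write
$$g=\nabla_x f(\tilde x),\qquad d=\tilde x-l\ge0 .$$
The point $\tilde x$ is first-order critical for minimizing $f(x)+\Delta g^Tx$ subject to $x\ge l+\Delta l$ if and only if $\lambda=g+\Delta g$ and $q=\Delta l$ satisfy
$$\lambda\ge0,\qquad q\le d,\qquad \lambda^T(d-q)=0. \tag{1}$$
We call the pair $(\lambda,q)$ *admissible* if the two inequalities hold, and *exact* if all of (1) holds. Given norms $\|\cdot\|_g$ and $\|\cdot\|_l$, the *attainable set* is
$$\mathcal Y=\{(\alpha,\beta)\mid \|g-\lambda\|_g\le\alpha \text{ and } \|q\|_l\le\beta \text{ for some exact pair }(\lambda,q)\}.$$
It is closed, because (1) defines a closed set and norm balls are compact. Its lower boundary, which carries the Pareto front of [12], is described by the nonincreasing function
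$$\phi(t)=\min\{\alpha\mid(\alpha,t)\in\mathcal Y\}\le\|g\|_g\qquad(t\ge0).$$
The weighted sum measure of [12] is
$$\chi_{ws}=\min\{\alpha+\beta\mid(\alpha,\beta)\in\mathcal Y\}.$$
We have set its weights to one. This loses no generality, since multiplying $g$ and $d$ by positive scalars rescales the two axes of $\mathcal Y$ without changing the norms.

A norm is *monotone* if $|x|\le|y|$ componentwise implies $\|x\|\le\|y\|$. The dual of a monotone norm is monotone (Bauer, Stoer and Witzgall [3]). We denote by $x_S$ the vector obtained from $x$ by setting the components outside $S$ to zero, by $S^c$ the complement of $S$, and by $x\circ y$ the componentwise product. Let $J=\{j\mid g_j<0\}$. The next lemma is essentially Theorem 2.1 of [12].

**Lemma 2.1** *Suppose that both norms are monotone. Then $(\alpha,\beta)\in\mathcal Y$ if and only if $\|g_S\|_g\le\alpha$ and $\|d_{S^c}\|_l\le\beta$ for some $S\supseteq J$.*

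**Proof.** For $S\supseteq J$, the pair $(g_{S^c},d_{S^c})$ is exact. Conversely, given an exact pair, let $S=J\cup\{j\mid\lambda_j=0\}$. Then $|g_j-\lambda_j|\ge|g_j|$ on $S$ and $q_j=d_j$ on $S^c$. □

Finite two-sided bounds $l\le x\le u$ reduce to this setting when the norms are monotone and the bounds' perturbation is measured by $\|\,|\Delta l|+|\Delta u|\,\|_l$. Indeed, redefine $g$ as $|\nabla_xf(\tilde x)|$, and $d_j$ as the distance from $\tilde x_j$ to the bound towards which the negative gradient points, with $d_j=0$ if $g_j=0$. If $|\Delta g_j|<g_j$, the $j$-th gradient component keeps its sign, and that bound must move by $d_j$. Conversely, it is enough to cancel the component or to move that bound. The attainable set is thus the one described by Lemma 2.1.

### 2.2 The computational problem

We scale $g$ and $d$ so that the user's tolerances on the gradient and on the bounds both equal one. The ideal rule then stops when $(1,1)\in\mathcal Y$. To relax it, fix finitely many rational *corners* $(\alpha_i,\beta_i)$ with $\alpha_i,\beta_i>1$, each being a pair of tolerances which the user would still accept. They define the *staircase*
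$$\Omega=\bigcup_i\,[1,\alpha_i]\times[1,\beta_i].$$
We denote its area by $|\Omega|$, and the area of its largest rectangle by
$$R(\Omega)=\max_i\,(\alpha_i-1)(\beta_i-1).$$
Note that $\mathcal Y$ meets $\Omega$ if and only if it contains a corner.

> **TEST($\Omega$).** Given rational $g$ and $d\ge0$ and the two norms, answer "stop" if $(1,1)\in\mathcal Y$, and "continue" if $\mathcal Y\cap\Omega=\emptyset$. Either answer is allowed in the remaining cases.

In all complexity statements, the norms are *polyhedral*, with unit balls given as $\{x\mid Px+Qy\le r\text{ for some }y\}$ for rational $P$, $Q$ and $r$. The condition $\|x\|\le s$ can then be written as a linear system in $x$, $s$ and auxiliary variables. The same holds for the dual norm, by linear programming duality. We use the polynomial solvability of linear programs and the polynomial size of their basic solutions (Schrijver [15]).

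We distinguish four classes of instances:

- **MD**: the norms are monotone and dual to each other;
- **M**: the norms are monotone;
- **D**: the norms are dual to each other;
- **A**: the norms are arbitrary.

Membership in a class is promised, and need not be checked by the algorithm.

## 3 Criticality measures and the area under the Pareto front

The results of this section do not require polyhedral norms. Consider the criticality measure
$$\mu(t)=\max\{g^Ty\mid y\le d,\ \|y\|_l\le t\}, \tag{2}$$
which is the largest linearized decrease along a feasible step $-y$ of length at most $t$ (Conn, Gould, Sartenaer and Toint [7]). Lemma 3.7 of [12] shows that $\mu(1)$, for the infinity norm, is not a backward error in any product norm. It is nevertheless determined by the multicriteria backward error.

**Theorem 3.1** *Suppose that the norms are dual. Then, for all $T>0$,*
$$\int_0^T\phi(t)\,dt\le\mu(T). \tag{3}$$
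*Equality holds if $\|\cdot\|_l=\|\cdot\|_\infty$ and $\|\cdot\|_g=\|\cdot\|_1$.*

**Proof.** Let $y$ solve (2) for some $t>0$. The origin is feasible and satisfies the only nonlinear constraint strictly, so Lagrange multipliers exist [14, Theorem 28.2]. Thus there are $\lambda\ge0$ and $\sigma\ge0$ such that
$$\lambda^T(d-y)=0,\qquad\|g-\lambda\|_g\le\sigma,\qquad(g-\lambda)^Ty=\sigma t .$$
The pair $(\lambda,y)$ is exact, and hence $\phi(t)\le\sigma$. Moreover, $\mu(t)=\lambda^Td+\sigma t$, while $\mu(s)\le\lambda^Td+\sigma s$ for every $s\ge0$. Therefore
$$\mu(t)-\mu(s)\ge(t-s)\,\phi(t)\qquad(0\le s<t).$$
Summing over finer and finer partitions of $[0,T]$ gives (3).

For the infinity norm, Lemma 2.1 and (2) give
$$\phi(t)=\|g_J\|_1+\sum_{j\notin J,\ d_j>t}g_j,\qquad \mu(T)=T\|g_J\|_1+\sum_{j\notin J}g_j\min\{T,d_j\},$$
and equality follows. □

The identity also holds for two-sided bounds, because the reduction of Section 2.1 preserves $\mu$. Replacing the integral in (3) by $T\phi(T)$ gives an estimate of the type due to Brøndsted and Rockafellar [6]. Integrating along a parametrized subproblem is the idea behind De Giorgi's variational interpolation (see Ambrosio, Gigli and Savaré [1, Chapter 3]). We shall apply (3) after part of the perturbation has already been made. For $a,b\ge0$, define
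$$\omega(a,b)=\text{area of }\big([a,\infty)\times[b,\infty)\big)\setminus\mathcal Y .$$

**Corollary 3.2** *Suppose that the norms are dual, and that $(\lambda,q)$ is admissible with $\|g-\lambda\|_g\le a$ and $\|q\|_l\le b$. Then*
$$\omega(a,b)\le\lambda^T(d-q)\qquad\text{and}\qquad\chi_{ws}\le a+b+\sqrt{2\lambda^T(d-q)} .$$

**Proof.** Let $\mathcal Y'$ be the attainable set for the gradient $\lambda$ and the slack $d-q$. Since $\lambda\ge0$, the measure (2) for these data never exceeds $\lambda^T(d-q)$. By Theorem 3.1, this number bounds the area of $[0,\infty)^2\setminus\mathcal Y'$. If $(\lambda',q')$ is exact for these data, then $(\lambda',q+q')$ is exact for $g$ and $d$. Hence $(a,b)+\mathcal Y'\subseteq\mathcal Y$, which gives the first bound. The second follows because the triangle $\{\alpha\ge a,\ \beta\ge b,\ \alpha+\beta<\chi_{ws}\}$ does not meet $\mathcal Y$. □

We now introduce two convex relaxations of the condition $(a,b)\in\mathcal Y$. The first asks for $z\in[0,1]^n$, equal to one on $J$, such that
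$$\|z\circ g\|_g\le a,\qquad\|(1-z)\circ d\|_l\le b. \tag{4}$$
The second asks for an admissible pair such that
$$\|g-\lambda\|_g\le a,\qquad\|q\|_l\le b,\qquad\lambda^Td-g^Tq\le ab. \tag{5}$$
The last inequality in (5) is a linear substitute for complementarity.

**Theorem 3.3** *Let $a,b\ge0$.*

*(i) Suppose that the norms are monotone. If $(a,b)\in\mathcal Y$, then (4) is feasible. If (4) is feasible, then $(a/\theta,\ b/(1-\theta))\in\mathcal Y$ for all $\theta\in(0,1)$.*

*(ii) Suppose that the norms are monotone and dual. If (4) is feasible, then $\omega(a,b)\le ab$.*

*(iii) Suppose that the norms are dual. If $(a,b)\in\mathcal Y$, then (5) is feasible. If (5) is feasible, then $\omega(a,b)\le2ab$.*

**Proof.** For (i), take for $z$ the indicator of the set given by Lemma 2.1. In the other direction, apply that lemma to $S=\{j\mid z_j\ge\theta\}$.

For (ii), the pair $\lambda=(1-z)\circ g$, $q=(1-z)\circ d$ is admissible, and
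$$\lambda^T(d-q)=\sum_jz_j(1-z_j)g_jd_j=(z\circ g)^T\big((1-z)\circ d\big)\le ab. \tag{6}$$
Corollary 3.2 then applies.

For (iii), we use the identity
$$\lambda^T(d-q)=(\lambda^Td-g^Tq)+(g-\lambda)^Tq .$$
Under the first two inequalities of (5), its last term lies in $[-ab,ab]$. An exact pair satisfying them therefore satisfies the third. Conversely, every solution of (5) has $\lambda^T(d-q)\le2ab$, and Corollary 3.2 applies again. □

## 4 A complexity analysis

Our main result is that, unless P = NP, these two relaxations solve TEST($\Omega$) on each class whenever any polynomial-time algorithm does.

**Theorem 4.1** *Let $\Omega$ be a staircase, and consider problems with lower bounds and polyhedral norms. On each class, TEST($\Omega$) is solved by one linear feasibility problem of polynomial size if the condition below holds, and is NP-hard otherwise.*

| Class | Norms | Condition |
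|---|---|---|
| MD | monotone and dual | $\lvert\Omega\rvert\ge1$ |
| M | monotone | $R(\Omega)\ge1$ |
| D | dual | $\lvert\Omega\rvert\ge2$ |
| A | arbitrary | never satisfied |

Our reductions start from *label cover*. An instance consists of a bipartite graph $(V,W,E)$ in which all vertices of $V$ have the same positive degree, two alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labelling assigns elements of $\Sigma$ to $V$ and elements of $\Sigma'$ to $W$. It satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$.

We use the following consequence of the PCP theorem (Arora, Lund, Motwani, Sudan and Szegedy [2]) and of parallel repetition (Raz [13]). *For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances, where some labelling satisfies every edge, from $\delta$-unsatisfiable ones, where no labelling satisfies more than a fraction $\delta$ of the edges.*

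We first treat a single corner $(\alpha,\beta)$. We say that a class *has an $(\alpha,\beta)$-block* if, for every sufficiently small fixed $\delta$, there is a polynomial-time map from label cover to instances of the class such that

- satisfiable instances give $\phi(1)\le1$;
- $\delta$-unsatisfiable instances give $\phi(\beta)>\alpha$.

The next two lemmas are proved in the appendix.

**Lemma 4.2** *The class MD has an $(\alpha,\beta)$-block if $(\alpha-1)(\beta-1)<1$.*

**Lemma 4.3** *The class D has an $(\alpha,\beta)$-block if $(\alpha-1)(\beta-1)<2$. The class A has one for every corner.*

**Proof of Theorem 4.1.** We start with the algorithms. On MD and M, answer "stop" if and only if (4) is feasible with $a=b=1$. On D, use (5) instead. By Theorem 3.3, the answer is "stop" whenever $(1,1)\in\mathcal Y$. It remains to show that this answer implies $\mathcal Y\cap\Omega\ne\emptyset$.

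On M, some corner has $(\alpha_i-1)(\beta_i-1)\ge1$, that is, $1/\alpha_i+1/\beta_i\le1$. Theorem 3.3(i) with $\theta=1/\alpha_i$ shows that this corner lies in $\mathcal Y$.

For the dual classes, let $c=1$ on MD and $c=2$ on D. If no corner were in the closed set $\mathcal Y$, the same would be true after moving all corners slightly outwards. This would give $\omega(1,1)>|\Omega|\ge c$, contradicting Theorem 3.3.

We now prove hardness. We combine a fixed number of blocks, all built from the same label cover instance with $\delta$ small enough for each of them. Three operations are used.

(a) Concatenate two instances with fronts $\phi$ and $\phi'$, taking the maximum of the gradient norms and the maximum of the bound norms. The new front is $\max\{\phi,\phi'\}$.

(b) Concatenate them, taking the sum of the gradient norms and the maximum of the bound norms. The new front is $\phi+\phi'$.

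(c) Append a variable with gradient $-A<0$ and slack zero, and use the norms $\max\{\|p\|_g,|p_0|\}$ and $\|q\|_l+|q_0|$. Every exact pair perturbs the new gradient component by at least $A$, and $\lambda_0=q_0=0$ achieves this. The new front is thus $\max\{A,\phi\}$.

All three operations preserve monotonicity and polyhedral descriptions. Operations (b) and (c) also preserve duality.

On M with $R(\Omega)<1$, and on A, Lemmas 4.2 and 4.3 provide a block for every corner. Combining these blocks by (a) gives the reduction.

Consider finally MD or D with $|\Omega|<c$. After removing redundant corners, we may assume that $\beta_1<\dots<\beta_k$ and $\alpha_1>\dots>\alpha_k$. Let $\alpha_{k+1}=1$, and define
$$h_i=\alpha_i-\alpha_{i+1},\qquad a_i=\frac{h_i(\beta_i-1)}{|\Omega|},\qquad A_i=a_1+\dots+a_i,\qquad A_0=0 .$$
Cutting $\Omega$ into strips of widths $h_i$ shows that $A_k=1$. Since $(h_i/a_i)(\beta_i-1)=|\Omega|<c$, the class has a $(1+h_i/a_i,\ \beta_i)$-block. Multiply its gradient by $a_i$, and call the resulting front $\phi_i$. Then $\phi_i(1)\le a_i$ in the satisfiable case, and $\phi_i(\beta_i)>a_i+h_i$ in the unsatisfiable case.

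Applying (b) and (c) alternately, we build instances of the class with fronts
$$\Phi_i=\max\{A_i,\ \Phi_{i-1}+\phi_i\},\qquad\Phi_0=0 .$$
In the satisfiable case, induction gives $\Phi_i(1)\le A_i$, and so $\Phi_k(1)\le1$. In the unsatisfiable case, fix $m\in\{1,\dots,k\}$. Because $\phi_i(\beta_m)\ge\phi_i(\beta_i)$ for $i\ge m$, we obtain
$$\Phi_k(\beta_m)\ \ge\ A_{m-1}+\sum_{i\ge m}\phi_i(\beta_m)\ >\ A_{m-1}+\sum_{i\ge m}(a_i+h_i)=\alpha_m .$$
No corner is therefore attainable. □

We next deduce the consequences for the weighted sum measure. By approximating it within $\rho$, we mean computing a number in $[\chi_{ws},\rho\chi_{ws}]$.

**Corollary 4.4** *For problems with lower bounds and polyhedral norms, $\chi_{ws}$ can be approximated in polynomial time within $1+1/\sqrt2$ on MD, within $2$ on M, and within $2+\epsilon$ on D for every fixed $\epsilon>0$. On MD and M, an exact pair achieving the ratio is also obtained. Approximation within a constant $\rho$ is NP-hard for $\rho<1+1/\sqrt2$ on MD, for $\rho<2$ on M and D, and for every $\rho$ on A.*

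**Proof.** For hardness, let $\rho>1$ and consider the compact set
$$\{(\max\{\alpha,1\},\max\{\beta,1\})\mid\alpha,\beta\ge0,\ \alpha+\beta\le2\rho\}.$$
It consists of a triangle of area $2(\rho-1)^2$ and two segments. The maximum of $(\alpha-1)(\beta-1)$ on it is $(\rho-1)^2$. Rounding its points upwards to a fine rational grid gives a staircase $\Omega$ containing it, with $|\Omega|$ and $R(\Omega)$ arbitrarily close to these two numbers. In the stated ranges of $\rho$, we can thus choose $\Omega$ so that TEST($\Omega$) is NP-hard. Its two cases imply $\chi_{ws}\le2$ and $\chi_{ws}>2\rho$, respectively.

For the algorithms on M and MD, minimize $a+b$ subject to (4). This is a linear program whose value is at most $\chi_{ws}$. Theorem 3.3(i) with $\theta=1/2$ gives the ratio two.

On MD we round differently. Let $\lambda=(1-z)\circ g$, $y_0=0$ and $t_0=0$. At step $k$, define
$$S_k=J\cup\{j\mid[y_k]_j<z_jd_j\},\qquad\sigma_k=\|\lambda_{S_k}\|_g ,$$
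and terminate if $\sigma_k=0$. Otherwise compute $x_k\ge0$, supported in the support of $\lambda_{S_k}$, with $\|x_k\|_l\le1$ and $\lambda^Tx_k=\sigma_k$. Such a vector exists by duality and monotonicity. Set
$$y_{k+1}=y_k+(t_{k+1}-t_k)x_k,$$
with $t_{k+1}$ as large as possible subject to $y_{k+1}\le z\circ d$.

Each step removes an index from $S_k$, so there are at most $n$ steps. The linear program for $x_k$ depends on earlier steps only through $S_k$, and the step lengths solve a triangular system formed from the $x_k$. All numbers therefore have polynomial size. By the triangle inequality and (6),
$$\|g_{S_k}\|_g\le a+\sigma_k,\qquad\|d_{S_k^c}\|_l\le b+t_k,\qquad\sum_k\sigma_k(t_{k+1}-t_k)\le\lambda^T(z\circ d)\le ab .$$
Let $\tau=\min_k(\sigma_k+t_k)$. The final $t_k$ is at least $\tau$, and $\sigma_k\ge\tau-t$ for $t\in[t_k,t_{k+1})$. The sum above is thus at least $\tau^2/2$. The best of the sets $S_k$ therefore gives an exact pair of cost at most
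$$a+b+\sqrt{2ab}\le(1+1/\sqrt2)(a+b).$$

On D, consider for $s\ge0$ the linear system asking for an admissible pair with
$$\|g-\lambda\|_g+\|q\|_l\le s,\qquad\lambda^Td-g^Tq\le s^2/4 .$$
Its feasibility is monotone in $s$, and it is feasible at $s=\chi_{ws}$ by Theorem 3.3(iii). Any solution has $\lambda^T(d-q)\le s^2/2$, and then Corollary 3.2 gives $\chi_{ws}\le2s$. Finally, $\chi_{ws}$ is the value of a linear program of polynomial size once the optimal active set is fixed. It is hence either zero, which is checked directly, or between $2^{-L}$ and $2^L$ for a polynomially bounded $L$. Bisection on $s$ completes the proof. □

For two-sided bounds, the measure (4) of [12] adds three norms, one each for $\Delta g$, $\Delta l$ and $\Delta u$. If these are monotone, the same rounding at $\theta=1/2$ gives the ratio two. Our lower bounds apply by placing the upper bounds sufficiently far away. The best ratio for that measure with three arbitrary monotone polyhedral norms is therefore exactly two, unless P = NP.

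## 5 Examples

We first illustrate Theorem 3.1 on the data $g=(4,3,1)$ and $d=(3,4,1)$ from Section 4 of [12], using the $1$-norm for the gradient and the infinity norm for the bounds. The front $\phi$ takes the values $8$, $7$, $3$ and $0$ on $[0,1)$, $[1,3)$, $[3,4)$ and $[4,\infty)$. The area under it over $[0,1]$ is $\mu(1)=8$, and the total area is $25=g^Td$.

Consider next a user who accepts exceeding either tolerance by a factor $9/4$, provided the other is exceeded by a factor at most $3/2$. The corners are $(9/4,3/2)$ and $(3/2,9/4)$, so that $|\Omega|=1$ and $R(\Omega)=5/8$. For monotone dual norms, one linear program provides this guarantee. The problem becomes NP-hard if either corner is withdrawn, or if either monotonicity or duality is dropped.

The bound in Theorem 3.3(ii) is attained with this staircase in three variables. Take
$$g=(9/8,\,-3/8,\,9/8),\qquad d=(3/2,\,0,\,9/4),$$
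$$\|p\|_g=\max\{|p_1|,|p_2|\}+|p_3|,\qquad\|q\|_l=\max\{|q_1|+|q_2|,\,|q_3|\}.$$
Then $z=(1/3,\,1,\,5/9)$ satisfies (4) with $a=b=1$. The front takes the values $9/4$, $3/2$ and $3/8$ on $[0,3/2)$, $[3/2,9/4)$ and $[9/4,\infty)$, which gives $\omega(1,1)=1$.

## 6 Conclusion

For problems with lower bounds and polyhedral norms, we have determined which relaxed backward error stopping rules can be applied in polynomial time, assuming P ≠ NP. When the norms are dual, only the area of the permitted overshoot matters, and monotonicity halves the area required. This gives a computational reason for measuring the gradient in the dual norm.

The inequalities of Section 3 hold for nonpolyhedral norms as well. The hardness results, however, concern norms supplied with the input, and better ratios may be available for particular families such as $p$-norms or energy norms. Two cases with two-sided bounds are not settled here. One is that of nonmonotone dual norms. The other is the three-term weighted sum in which $\Delta l$ and $\Delta u$ are measured separately in the same monotone norm and $\Delta g$ in its dual. For the latter, our results only place the best ratio between $1+1/\sqrt2$ and $2$.

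## A Proofs of Lemmas 4.2 and 4.3

Both constructions use a polytope whose Euclidean radius reveals whether a label cover instance is satisfiable. Encoding two-prover games by quadratic programs goes back to Feige and Lovász [11] and Bellare and Rogaway [4]. See also Brieden [5] for the hardness of norm maximization.

Let $K$ be the set of $y\in\mathbb R^{V\times\Sigma}$ for which there exists $r\in\mathbb R^{W\times\Sigma'}$ such that
$$y\ge0,\quad r\ge0,\quad 1-\sum_iy_{vi}\ge0,\quad1-\sum_kr_{wk}\ge0,\quad r_{w,\pi_e(i)}-y_{vi}\ge0, \tag{7}$$
for all vertices, all edges $e=(v,w)$ and all $i\in\Sigma$. Define
$$\langle y,y'\rangle=\frac1{|V|}\sum_{v,i}y_{vi}y'_{vi}.$$
Then $0\in K$, and $0\le\langle y,y'\rangle\le1$ for all $y,y'\in K$.

If the instance is satisfiable, fix a satisfying labelling and denote the label of $v$ by $i(v)$. The indicator vectors $(y^*,r^*)$ of this labelling satisfy (7), and $\langle y^*,y^*\rangle=1$.

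If the instance is $\delta$-unsatisfiable, then
$$\langle y,y'\rangle\le\delta\qquad\text{for all }y,y'\in K. \tag{8}$$
To see this, take a solution of (7) and label the vertices independently at random, so that $v$ receives $i$ with probability at least $y_{vi}$ and $w$ receives $k$ with probability at least $r_{wk}$. The edge $e=(v,w)$ is satisfied with probability at least
$$\sum_iy_{vi}\,r_{w,\pi_e(i)}\ge\sum_iy_{vi}^2 .$$
Averaging over the edges gives $\langle y,y\rangle\le\delta$, and (8) follows from the Cauchy–Schwarz inequality.

**Proof of Lemma 4.2.** The assumption means that $1/\alpha+1/\beta>1$. We may thus choose a rational $\theta\in(0,1)$ such that $\theta\alpha<1$ and $(1-\theta)\beta<1$.

We index the variables by the pairs $(v,\varepsilon)\in V\times\{0,1\}^\Sigma$, as in the biased long code of Dinur and Safra [10]. Their number is polynomial because $\Sigma$ is fixed. Let $m$ be the probability vector on these pairs for which $v$ is uniform and the $\varepsilon_i$ independently equal one with probability $\theta$. For $y\in K$, define
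$$x_y(v,\varepsilon)=1-\frac1{1-\theta}\sum_iy_{vi}(\varepsilon_i-\theta).$$
Then $x_y\ge0$ and, taking expectations with respect to $m$,
$$\mathbb E[x_y]=1,\qquad\mathbb E[x_yx_{y'}]=1+\frac\theta{1-\theta}\langle y,y'\rangle. \tag{9}$$
The set
$$\{x\mid |x|\le x_y\text{ for some }y\in K\}$$
is a polytope with a description of polynomial size, since $x_y$ is affine in $y$. It contains the unit cube, since $0\in K$. It is therefore the unit ball of a monotone norm $\|\cdot\|_l$. Let $\|\cdot\|_g$ be the dual norm, and set
$$g=\frac m\theta,\qquad d=\frac{\mathbf 1}{1-\theta},$$
where $\mathbf 1$ is the vector of all ones.

In the satisfiable case, let $S=\{(v,\varepsilon)\mid\varepsilon_{i(v)}=1\}$. Then $d_{S^c}=x_{y^*}$, so that $\|d_{S^c}\|_l\le1$. The indicator of $S$ is $\mathbf 1-(1-\theta)x_{y^*}$, and (9) gives
$$\|g_S\|_g=\max_{y\in K}\frac1\theta\,\mathbb E\big[(1-(1-\theta)x_{y^*})\,x_y\big]=\max_{y\in K}\big(1-\langle y^*,y\rangle\big)=1 .$$
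Hence $\phi(1)\le1$ by Lemma 2.1.

In the unsatisfiable case, let $S$ be any set with $\|d_{S^c}\|_l\le\beta$. Then some $y\in K$ satisfies $x_y\ge1+c$ on $S^c$, where
$$c=\frac1{(1-\theta)\beta}-1>0 .$$
By (8), (9) and Chebyshev's inequality, $m(S^c)\le\theta\delta/((1-\theta)c^2)$. Since $\|\mathbf 1\|_l\le1$, we deduce that
$$\|g_S\|_g\ge\frac{m(S)}\theta\ge\frac1\theta-\frac\delta{(1-\theta)c^2}.$$
This exceeds $\alpha$ for all sufficiently small $\delta$, and Lemma 2.1 gives $\phi(\beta)>\alpha$. □

**Proof of Lemma 4.3.** Choose rationals $\bar\alpha>\alpha$ and $\bar\beta>\beta$, and let $\kappa=(\bar\alpha-1)(\bar\beta-1)$. For the class D, choose them so that $\kappa\le2$. Assume that $\delta$ is small enough for
$$\tau=1+(\bar\alpha-1)\delta<\bar\alpha/\alpha .$$

Consider vectors $\xi=(s,y,r)$. Replace the two constants $1$ in (7) by $s/(\bar\beta-1)$, and add $s\ge0$ as a first inequality. Write the resulting homogeneous system as $C\xi\ge0$. Our instance has one variable for each row of $C$, and its data are
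$$g=(\bar\alpha,0,\dots,0),\qquad d=C\bar\xi\ge0,\qquad\text{where }\bar\xi=(\bar\beta,0,0).$$
In particular, $g^TC\xi=\bar\alpha s$.

Let $0<\eta\le\min\{1,\bar\beta-1\}$ be a small rational constant, to be chosen after $\delta$ and the alphabets. For $\gamma>0$, define
$$N_\gamma(s,y,r)=\max\Big\{\max_{y'\in K}\big|s+\gamma\langle y',y\rangle\big|,\ \eta\|(y,r)\|_\infty\Big\},$$
$$\|q\|_{(\gamma)}=\min\big\{N_\gamma(\xi)+\|\nu\|_\infty/\eta\ \big|\ q=C\xi+\nu\big\}.$$
Since $0\in K$, we have $N_\gamma(\xi)\ge|s|$. Both expressions are norms, and linear programming duality provides polyhedral descriptions of polynomial size. The dual of the second is
$$\|p\|_{(\gamma)}^*=\max\Big\{\max_{N_\gamma(\xi)\le1}p^TC\xi,\ \eta\|p\|_1\Big\}.$$
We take
$$\|\cdot\|_g=\|\cdot\|^*_{(\kappa)},\qquad\|\cdot\|_l=\|\cdot\|_{(\min\{\kappa,2\})}.$$
These norms are dual when $\kappa\le2$.

In the satisfiable case, let $\xi^*=(\bar\beta-1,y^*,r^*)$ and $q=C(\bar\xi-\xi^*)$. Then $d-q=C\xi^*\ge0$. Moreover, $\bar\xi-\xi^*=(1,-y^*,-r^*)$, and $|1-\gamma\langle y',y^*\rangle|\le1$ for $y'\in K$ and $\gamma\le2$. Thus $\|q\|_l\le1$. Next, the linear form
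$$(\bar\alpha-1)s-\kappa\langle y^*,y\rangle=\frac\kappa{|V|}\sum_v\Big[\Big(\frac s{\bar\beta-1}-\sum_iy_{vi}\Big)+\sum_{i\ne i(v)}y_{vi}\Big]$$
equals $\lambda^TC\xi$ for some $\lambda\ge0$ with $\|\lambda\|_1=\kappa|\Sigma|$. It vanishes at $\xi^*$, so the pair $(\lambda,q)$ is exact. Finally, for every $\xi$,
$$(g-\lambda)^TC\xi=s+\kappa\langle y^*,y\rangle\le N_\kappa(\xi).$$
If $\eta(\bar\alpha+\kappa|\Sigma|)\le1$, we conclude that $\|g-\lambda\|_g\le1$, and hence $\phi(1)\le1$.

Consider now the unsatisfiable case. If $C\xi\ge0$, then $y\in\frac s{\bar\beta-1}K$ and $\|(y,r)\|_\infty\le\frac s{\bar\beta-1}$. Thus (8) yields
$$N_\kappa(\xi)\le\tau s\qquad\text{whenever }C\xi\ge0. \tag{10}$$
Fix $\xi^\circ=(s^\circ,\mathbf 1,2\cdot\mathbf 1)$, with $s^\circ$ large enough for $C\xi^\circ\ge\mathbf 1$. The number $s^\circ$ depends only on $\bar\beta$ and the alphabets.

Let $(\lambda,q)$ be any exact pair with $\|q\|_l\le\beta$. By the definition of this norm, we can write $q=C(\bar\xi-\xi)+\nu$, where $\|\nu\|_\infty\le\eta\beta$ and the first component of $\xi$ satisfies $s\ge\bar\beta-\beta>0$. Then $C\xi=d-q+\nu$, and the vectors $\xi^\pm=\xi\pm\eta\beta\,\xi^\circ$ satisfy
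$$C\xi^-\le d-q\le C\xi^+ .$$
The left inequality and (1) give $\lambda^TC\xi^-\le0$, so that
$$(g-\lambda)^TC\xi^-\ge\bar\alpha\,(s-\eta\beta s^\circ).$$
The right inequality gives $C\xi^+\ge0$. Applying (10) to $\xi^+$ and $\xi^\circ$, we obtain
$$N_\kappa(\xi^-)\le N_\kappa(\xi^+)+2\eta\beta\,N_\kappa(\xi^\circ)\le\tau\,(s+3\eta\beta s^\circ).$$
It follows that
$$\|g-\lambda\|_g\ge\frac{\bar\alpha}\tau\cdot\frac{s-\eta\beta s^\circ}{s+3\eta\beta s^\circ}.$$
Since $s\ge\bar\beta-\beta$ and $\bar\alpha/\tau>\alpha$, the right-hand side exceeds $\alpha$ for a sufficiently small $\eta$ which does not depend on the graph or on the pair. Hence $\phi(\beta)>\alpha$. □
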